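# Shadows of designs and the limits of robust Kruskal-Katona

Claude

*Autonomous unpublished manuscript*

**Abstract**

O'Donnell and Wimmer proved that a constant-density family in a middle slice of the $n$-cube, if nearly uncorrelated with each coordinate, gains density $\Omega(\frac{\log n}{n})$ on passing to its upper shadow. We determine how much more follows when the family is a $t$-design, that is, exactly uncorrelated with every $t$ coordinates. For $k\le(1-\epsilon)n$ and $1\le t\le c(\epsilon)k$, the least gain of a constant-density $t$-design in $\binom{[n]}{k}$ has order $\frac1k\big(t+\frac{\log n}{\log(n/k)}\big)$. In particular, their bound cannot be improved even for designs of strength $\log n$.

For $k\to\infty$ and $k=o(n)$ we prove a robust Kruskal-Katona Theorem with the best constant. For fixed $t$ and constant density, the gain is asymptotically at least $t+1$ times the Kruskal-Katona minimum, unless some $t$ elements noticeably raise the density. Exact $t$-designs attain this when $n\ge k^{3t+18}$. For regular families with $k=n^\alpha$, the best factor is $\lceil\frac1{1-\alpha}\rceil$ whenever $0<\alpha<1$ and $\frac1{1-\alpha}$ is not an integer.

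## 1 Introduction

This paper has three contributions:

- We construct exact designs with small shadows. In a middle slice, excluding all correlation with sets of $\log n$ coordinates improves the robust Kruskal-Katona Theorem of [OW09] by at most a constant factor.
- We prove a robust Kruskal-Katona Theorem with the best leading constant on sparse slices.
- We deduce the asymptotically least shadow of constant-density designs and regular families, in ranges where $k$ is polynomially smaller than $n$.

### 1.1 The robust Kruskal-Katona Theorem

For $A\subseteq\binom{[n]}k$, let $\partial^uA$ be the family of $(k+1)$-sets containing a member of $A$. Write $\mu(\cdot)$ for the density of a family in its own slice. With $x$ a uniformly random $k$-set, define

$$\Delta(A)=\mu(\partial^uA)-\mu(A),\qquad \mathrm{corr}_i[A]=\Pr[x\in A\mid i\in x]-\Pr[x\in A\mid i\notin x].$$

We call $\Delta(A)$ the *gain* of $A$. The Bollobás-Thomason form [BT87] of the Kruskal-Katona Theorem, applied to the complement of $\partial^uA$, gives the following.

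**Kruskal-Katona bound:** As $k\to\infty$, we have $k\Delta(A)\ge\Psi(\mu(A))-o(1)$, where $\Psi(\beta)=(1-\beta)\ln\frac1{1-\beta}$.

When $k=o(n)$, the $k$-sets meeting a fixed set attain this bound. Keevash [Kee08] and Keevash and Long [KL20] described the families that nearly attain the Kruskal-Katona minimum. O'Donnell and Wimmer found structure much further from the minimum.

**Robust Kruskal-Katona Theorem [OW09]:** For each $\epsilon>0$ there is $\delta>0$ with this property. If $k/n$ and $\mu(A)$ lie in $[\epsilon,1-\epsilon]$, and $\mathrm{corr}_i[A]<n^{-\epsilon}$ for every $i$, then $\Delta(A)\ge\delta\frac{\log n}n$.

We ask how large a gain is forced by excluding correlation with $t$ coordinates at a time, and what the best constant is.

### 1.2 Designs

A family $A\subseteq\binom{[n]}k$ is a *$t$-design* if all $t$-sets lie in equally many members of $A$. Equivalently, $\mathbf 1_A$ is uncorrelated with every function of $t$ coordinates. A 1-design is called *regular*.

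In a middle slice, regularity multiplies the least gain by $\log n$. One might expect each further unit of strength to add another $\frac{\log n}n$. This is not what happens.

**Theorem 1.1.** *For each $\epsilon>0$ there are $c,C>0$ with the following property. Let $k\le(1-\epsilon)n$ and $1\le t\le ck$, and put*
$$\Lambda=\frac1k\left(t+\frac{\ln n}{\ln(n/k)}\right).$$

*(a) Every $t$-design $A\subseteq\binom{[n]}k$ with $\mu(A)\in[\epsilon,1-\epsilon]$ has $\Delta(A)\ge c\Lambda$.*

*(b) For every $\beta\in[\epsilon,1-\epsilon]$ there is a $t$-design $A$ with $|\mu(A)-\beta|\le k^{-2}$ and $\Delta(A)\le C\Lambda$.*

**Corollary 1.2.** *If $k/n$ and the density are bounded away from 0 and 1, and $1\le t\le ck$, then the least gain of a $t$-design is $\Theta\big(\frac{t+\log n}n\big)$.*

Part (a) follows quickly from [OW09] and the known spectrum of the slice. The new content is part (b), which we prove in Section 2.

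The construction starts from a random DNF, as in [Tal96, BBL98]. We cancel its low-degree part using duality and hypercontractivity. This step follows Dachman-Soled, Feldman, Tan, Wan and Wimmer [DFT+15], who constructed monotone functions on the cube that are close to resilient ones.

We then round to an exact design while changing very few sets. Kuperberg, Lovett and Peled [KLP17] proved that designs exist in this range, but we need one close to a prescribed family. We combine their local decoders with Beck-Fiala rounding [BF81] and a simple form of absorption (compare [Kee14]).

### 1.3 Sharp constants on sparse slices

On sparse slices, the thresholds for structure are the integer multiples of the Kruskal-Katona bound.

**Theorem 1.3.** *For each integer $t\ge1$ and each $\epsilon>0$ there is $\delta>0$ with the following property. Let $1/\delta\le k\le\delta n$, and let $A\subseteq\binom{[n]}k$ satisfy*
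$$k\Delta(A)<(t+1)\Psi(\mu(A))-\epsilon.$$

*(a) Some set $T$ with $|T|\le t$ has $\Pr[x\in A\mid T\subseteq x]\ge\mu(A)+\delta$.*

*(b) If also $(n/k)^t\le\delta n$, then some $i$ has $\mathrm{corr}_i[A]\ge\delta(k/n)^{t-1}$.*

The next result shows that $(t+1)\Psi$ cannot be increased in either part, at any density.

**Theorem 1.4.** *Fix $\beta\in(0,1)$, let $k\to\infty$, and consider families of density $\beta+o(1)$.*

*(a) If $t\ge1$ is fixed and $n\ge k^{3t+18}$, the least gain of a $t$-design is $(t+1+o(1))\Psi(\beta)/k$.*

*(b) If $k=n^{\alpha+o(1)}$, where $0<\alpha<1$ and $\frac1{1-\alpha}$ is not an integer, the least gain of a regular family is $\big(\lceil\frac1{1-\alpha}\rceil+o(1)\big)\Psi(\beta)/k$.*

Theorem 1.3(a) is a slice version of Bourgain's booster theorem [Fri99, Appendix], with the optimal size of booster. Bourgain's theorem, and its strengthening by Keevash, Lifshitz, Long and Minzer [KLLM24], give that size up to a constant factor.

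The closest result on the slice is due to Filmus, Kindler, Lifshitz and Minzer [FKLM20, Section 7.5]. It improves the Kruskal-Katona bound for families whose small restrictions are all sparse. Related results for high-dimensional expanders appear in [GLL22, Hop26]. To our knowledge, none of these determines the extremal constant at constant density.

Theorem 1.4(b) may be compared with Rossignol's bound [Ros06] for symmetric properties on the $p$-biased cube. For small $p$, that bound has $\frac{\ln n}{\ln(1/p)}\beta(1-\beta)$ where ours has $\lceil\frac{\ln n}{\ln(n/k)}\rceil\Psi(\beta)$.

Theorem 1.3 is proved in Appendix A, and Theorem 1.4 in Appendix B.

## 2 Designs

### 2.1 Preliminaries

Let $X=\binom{[n]}k$, $N=|X|$ and $D=\binom nt$. Norms and inner products on $X$ use the uniform probability measure. For $h:X\to\mathbb R$ and a $t$-set $T$, let $(\deg h)(T)=\sum_{x\supseteq T}h(x)$. A *fractional design* is a function $\phi:X\to[0,1]$ for which $\deg\phi$ is constant.

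Let $V_t$ be the span of the functions $\mathbf 1[T\subseteq x]$ with $|T|=t$, and let $\Pi$ be the orthogonal projection onto it. Thus $A$ is a $t$-design exactly when $\mathbf 1_A-\mu(A)\perp V_t$.

Let $L$ be the normalized Laplacian of the random transposition walk on $X$, and put $\nu=k(n-k)/\binom n2$. The eigenvalues of $L$ are $j(n+1-j)/\binom n2$ for $0\le j\le\min(k,n-k)$. The eigenspaces with $j\le t$ span $V_t$ [Del73].

Lee and Yau [LY98] showed that the log-Sobolev constant of this walk is $\Theta(1/(n\ln(1/\nu)))$. Hence $e^{-sL}$ is a contraction from $L^2$ to $L^4$ for some $s=O(n\ln(1/\nu))$; see [OW09, Theorem 2.4]. If $k\le(1-\epsilon)n$, then $\ln(1/\nu)=O_\epsilon(\ln(n/k))$. Consequently
$$\|Q\|_4\le\Gamma\|Q\|_2\quad\text{for }Q\in V_t,\qquad\text{where }\Gamma=(n/k)^{C_0t},\ C_0=C_0(\epsilon).$$
Hölder's inequality and duality now give
$$\|Q\|_2\le\Gamma^2\|Q\|_1\ \ (Q\in V_t),\qquad\|\Pi h\|_2\le\Gamma\|h\|_{4/3}\ \ (h:X\to\mathbb R).\tag{1}$$

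We also need the local decoders used in [KLP17].

**Lemma 2.1.** *Suppose $t<k\le n-t$, and put $m=\binom kt\operatorname{lcm}(1,\dots,t)$. For every $t$-set $T$ there is $\gamma_T:X\to\frac1m\mathbb Z$ with $\deg\gamma_T=\mathbf 1_{\{T\}}$ and $\sum_x|\gamma_T(x)|\le2^t$.*

*Proof.* Fix a set $V\supseteq T$ of size $k+t$. Put $\gamma_T(x)=0$ unless $x\subseteq V$. For $x\subseteq V$ with $|T\setminus x|=j$, put
$$\gamma_T(x)=(-1)^j\frac{k-t}{k\binom{k-1}{t-j}}=(-1)^j\frac{\binom{k-t+j-1}j}{\binom kt\binom tj}.$$
Since $\binom tj$ divides $\operatorname{lcm}(1,\dots,t)$, the function $m\gamma_T$ is integral. Also
$$\sum_x|\gamma_T(x)|=\sum_j\binom tj\frac{k-t}{k-t+j}\le2^t.$$

The degree of a $t$-set $T'\not\subseteq V$ is zero. If $T'\subseteq V$ and $|T\setminus T'|=i$, its degree is
$$\frac{k-t}k\sum_{j=0}^i(-1)^j\binom ij\frac{\binom{k-i}{t-j}}{\binom{k-1}{t-j}}.$$
This equals 1 for $i=0$. For $i\ge1$, the last ratio equals $\binom{k-1-t+j}{i-1}/\binom{k-1}{i-1}$. This is a polynomial in $j$ of degree $i-1$, so the alternating sum vanishes. □

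### 2.2 Rounding fractional designs

**Lemma 2.2.** *There is an absolute $c_0>0$ with the following property. Let $1\le t\le c_0\min(k,n-k)$. For every $f:X\to\{0,1\}$ and every fractional design $\phi$, there is a $t$-design $A$ with*
$$\|\mathbf 1_A-f\|_1\le\|\phi-f\|_1+n^{-3}.$$

*Proof.* Call a quantity *small* if it is at most $D^{O(1)}$, with an absolute exponent. We have $D\ge\max(n,4^t)$ and $\operatorname{lcm}(1,\dots,t)\le4^t$, so $n$ and $m$ are small.

Put $k'=\min(k,n-k)$. Then $\ln D\le t\ln(en/t)$ and $\ln N\ge k'\ln(n/k')$. By decreasing $c_0$, we may therefore assume that $n$ is large and that $N$ exceeds any prescribed fixed power of $D$.

*Step 1: substitutes.* A *substitute* for $x\in X$ is a function $\sigma:X\to\{0,\pm1\}$ with at most $D^2$ nonzero values and $\deg\sigma=\deg\mathbf 1_{\{x\}}$. We claim that, for any $F\subseteq X$ of small size, each $x$ has a substitute vanishing on $F$.

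Call $x,y$ *close* if fewer than $\sqrt N$ sets $y'\in X$ satisfy $|x\cap y'|=|x\cap y|$. Each set is close to at most $(k+1)\sqrt N$ sets. So we can greedily choose $D^2$ sets, no two of them close.

Since $2^{D^2}>(D^2+1)^D$, two distinct subfamilies of these sets have the same degree vector. Their difference is a nonzero $\zeta:X\to\{0,\pm1\}$ with $\deg\zeta=0$. After permuting $[n]$ and possibly changing sign, we have $\zeta(x)=1$.

Now apply a random permutation preserving $x$. Every other point of the support becomes uniform on a class of size at least $\sqrt N$. As $D^2|F|<\sqrt N$, some permutation moves all these points outside $F$. Then $\mathbf 1_{\{x\}}-\zeta$ is the required substitute.

*Step 2: integer corrections.* We claim that there are a set $X_0\subseteq X$ of small size and a small integer $K$ with the following property. Suppose $h:X\to\mathbb Z$, the integer $\lambda$ is divisible by $m$, and $\|\deg h-\lambda\|_\infty\le D$. Then $\deg(h+\theta)\equiv\lambda$ for some integer-valued $\theta$ supported on $X_0$ with $\|\theta\|_\infty\le K$.

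The vectors $\deg\mathbf 1_{\{x\}}$ generate a subgroup of $(\mathbb Z/m)^D$, and some $D\log_2m$ or fewer of them suffice to generate it. Let $X_0$ consist of the corresponding sets $x$ and the supports of all the $\gamma_T$.

Adding the generators with coefficients in $[0,m)$ makes every degree of $h$ divisible by $m$. The remaining error is $m$ times an integer vector with small entries. The functions $m\gamma_T$ cancel it, which proves the claim.

*Step 3: an absorber.* For each $x\in X_0$, choose $2K$ substitutes and negate $K$ of them. By Step 1, all these functions can be given disjoint supports. The union $Y$ of the supports has small size.

Define $b:Y\to\{0,1\}$ to be 1 where one of these functions equals $-1$, and 0 otherwise. If a boolean function agrees with $b$ on $Y$, it stays boolean when we add any subcollection of them. We can thus reproduce the effect on degrees of any correction $\theta$ from Step 2, changing values only on $Y$.

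*Step 4: rounding.* Start with $(1-4n^{-4})\phi+2n^{-4}$. Add a constant in $[0,n^{-4}]$ to make the common degree $\lambda$ a multiple of $m$. This is possible because $\binom{n-t}{k-t}\ge N/D\ge mn^4$. The result $\phi_1$ takes values in $[n^{-4},1-n^{-4}]$, and $\|\phi_1-\phi\|_\infty\le3n^{-4}$.

For each $y\in Y$, choose $n^4$ further substitutes, and let $\bar\sigma_y$ be their average. Choose all their supports disjoint from each other and from $Y$. Then
$$\phi_2=\phi_1+\sum_{y\in Y}(b(y)-\phi_1(y))(\mathbf 1_{\{y\}}-\bar\sigma_y)$$
differs from $\phi_1$ at a small number of points. It belongs to the polytope
$$\{\psi\in[0,1]^X:\ \deg\psi\equiv\lambda,\ \psi|_Y=b\}.$$

Since $f$ is boolean, $\|\psi-f\|_1$ is affine on this polytope. Take a vertex minimizing it. At most $D$ coordinates of the vertex are fractional; replace them by the values of $f$.

We obtain a boolean $h$ with $h|_Y=b$, $\|\deg h-\lambda\|_\infty\le D$ and $\|h-f\|_1\le\|\phi_2-f\|_1$. Steps 2 and 3 turn $h$ into a design. The total increase in distance from $f$ is at most $3n^{-4}+D^{O(1)}/N\le n^{-3}$. □

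### 2.3 Random DNFs

Fix $\beta\in[\epsilon,1-\epsilon]$ and a width $1\le w\le k$. Define $q$ by $(1-q)^{\binom kw}=1-\beta$, so that $q\binom kw\le\ln\frac1{1-\beta}$. Select each $w$-subset of $[n]$ independently with probability $q$. Let $B$ be the family of $k$-sets containing a selected set, and let $f=\mathbf 1_B$.

Then $\mathbf E f(x)=\beta$ for each $x$, and
$$\mathbf E\,\Delta(B)=(1-\beta)\left(1-(1-\beta)^{w/(k+1-w)}\right)\le\frac w{k+1-w}\Psi(\beta).\tag{2}$$
We measure the failure of $B$ to be a design by
$$\operatorname{disc}(f)=\min\{\|e\|_\infty:f-\beta-e\perp V_t\}=\max\{\langle f-\beta,Q\rangle:Q\in V_t,\ \|Q\|_1\le1\}.$$
The two expressions agree by linear programming duality.

**Proposition 2.3.** *Suppose $1\le t\le c_0\min(k,n-k)$, $k\ge5$ and $\mathbf E\operatorname{disc}(f)\le\frac\epsilon2k^{-5}$. Then there is a $t$-design $A$ with*
$$|\mu(A)-\beta|\le k^{-2},\qquad\Delta(A)\le\frac w{k+1-w}\Psi(\beta)+5k^{-2}.$$

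*Proof.* Let $e$ attain the minimum above, and put $d=\operatorname{disc}(f)/\epsilon$. Then
$$\phi=\frac{f-e+\beta d}{1+d}$$
takes values in $[0,1]$. It is a fractional design of mean $\beta$, and $\|\phi-f\|_1\le2d$. Hence some outcome satisfies
$$\Delta(B)+k^3\|\phi-f\|_1\le\mathbf E\,\Delta(B)+k^{-2}.$$

Gains lie in $[0,1]$, so this outcome has $\|\phi-f\|_1\le2k^{-3}$. Lemma 2.2 gives a design $A$ with $\mu(A\triangle B)\le3k^{-3}$. In particular, $|\mu(A)-\beta|\le5k^{-3}$.

Passing to the upper shadow multiplies density by at most $k+1$. Thus $\Delta(A)\le\Delta(B)+3(k+1)k^{-3}$, and (2) completes the proof. □

### 2.4 Proof of Theorem 1.1

Since $k\ge1/c$, we may take $k$ and $n$ large in terms of $\epsilon$. We also take $c\le\epsilon c_0$, so that $t\le c_0\min(k,n-k)$.

*Part (b).* Changing whether one $w$-set is selected changes $f$ on a family of density at most $\pi=\binom kw/\binom nw\le(k/n)^w$. The Efron-Stein inequality, applied to the vector $\Pi f$, and (1) give
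$$\mathbf E\|\Pi(f-\beta)\|_2^2\le q\binom nw\Gamma^2\pi^{3/2}\le\ln(1/\epsilon)\,\Gamma^2(k/n)^{w/2}.$$
By (1) again, $\operatorname{disc}(f)\le\Gamma^2\|\Pi(f-\beta)\|_2$. Therefore
$$\mathbf E\operatorname{disc}(f)\le\sqrt{\ln(1/\epsilon)}\,(n/k)^{3C_0t-w/4}.$$

Choose $w=\lceil12C_0t+24\ln n/\ln(n/k)\rceil$. The last bound is then $O_\epsilon(n^{-6})$. Since $\ln n/\ln(n/k)\le1+(\ln k)/\epsilon$, we have $w\le k/2$ when $c$ is small. Proposition 2.3 gives a design of gain $O_\epsilon(\Lambda)$.

*Part (a).* Let $\mathcal M$ be the maximum, over transpositions, of half the probability that the transposition changes $\mathbf 1_A(x)$. Write $v=\mu(A)(1-\mu(A))$. Proposition A.1, Theorem A.3 and Proposition A.6 of [OW09] give, respectively,
$$\Delta(A)\ge\frac{\langle\mathbf 1_A,L\mathbf 1_A\rangle}\nu,\qquad\Delta(A)\ge\Omega\left(\frac{v\ln(1/\mathcal M)}{n\nu\ln(1/\nu)}\right),\qquad\max_i\mathrm{corr}_i[A]\ge\frac{n\mathcal M}{2(n-k)}-\frac nk\Delta(A).$$
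For a $t$-design, the first inequality yields
$$\Delta(A)\ge\frac{(t+1)(n-t)}{k(n-k)}v\ge\frac{t+1}kv.$$

All correlations vanish, so the third inequality gives $\mathcal M\le2n\Delta(A)/k$. Also $\mathcal M\le\nu/2\le k/n$, and hence $\mathcal M^3\le2k\Delta(A)/n$.

If $k\Delta(A)<\ln n/\ln(n/k)$, it follows that $\ln(1/\mathcal M)\ge\frac14\ln n$. By the second inequality, we therefore always have $k\Delta(A)\ge\Omega_\epsilon(\ln n/\ln(n/k))$. Averaging the two lower bounds proves (a). □

## 3 Remaining results and future directions

The appendices prove Theorems 1.3 and 1.4. The eigenvalue argument above produces the factor $\beta(1-\beta)$. To reach the larger factor $\Psi(\beta)$, we use entropy in place of variance, together with an expansion estimate that is linear in the density (Lemma A.4).

Two questions remain open. We do not determine the leading constant in middle slices. For $t\ge2$, we also do not determine it when $n$ is a small power of $k$. It would be interesting to know whether that range has a staircase like the one in Theorem 1.4(b).

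## A Kruskal-Katona with the sharp constant

For a function $h$ on a slice, write $h[T]$ for its average over the sets containing $T$. In Sections A.1 and A.2, $y$ is a uniform $k$-set and $R$ is a uniform $j$-subset of $y$.

### A.1 Expansion of global sets

The first lemma is a known consequence of global hypercontractivity [KLLM24]. We include a proof. Write $f=\sum_Sf^{=S}$ for the Efron-Stein decomposition on $[n]^k$, and $f^{\le r}=\sum_{|S|\le r}f^{=S}$.

**Lemma A.1.** *Suppose $f:[n]^k\to\{0,1\}$ has mean at most $\tau$ under every fixing of at most $r$ coordinates. Then $\|f^{\le r}\|_2^2\le4^r\tau^{1/4}\,\mathbf Ef$.*

*Proof.* Put $\mathsf Th=\sum_S2^{-|S|}h^{=S}$ and $L_Sh=\sum_{S'\supseteq S}h^{=S'}$. We first show that every Hilbert-space-valued function $h(\omega)$ satisfies
$$\mathbf E|\mathsf Th|^4\le\sum_S\mathbf E_{\omega_S}\big(\mathbf E_{\omega_{S^c}}|L_Sh|^2\big)^2.\tag{3}$$
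For one coordinate, write $h=v+\xi$ with $v$ constant and $\mathbf E\xi=0$. Expanding gives
$$\mathbf E|v+\xi/2|^4\le|v|^4+2|v|^2\mathbf E|\xi|^2+\mathbf E|\xi|^4\le(\mathbf E|h|^2)^2+\mathbf E|\xi|^4.$$
In general, apply this in the last coordinate and use induction on both resulting terms. In the first term, treat the last coordinate as part of the Hilbert space. This proves (3).

Take $h=f^{\le r}$, so only sets with $|S|\le r$ contribute. For fixed $\omega_S$, the components indexed by $S'\supseteq S$ remain orthogonal. Hence the inner expectation in (3) is at most $\mathbf E_{\omega_{S^c}}|L_Sf|^2$. This is at most $4^r\tau$, because $L_Sf$ is a signed sum of $2^{|S|}$ functions with values in $[0,1]$ and conditional means at most $\tau$.

Also $\sum_S\|L_Sh\|_2^2\le2^r\mathbf Ef$. Thus $\|\mathsf Th\|_4^4\le8^r\tau\mathbf Ef$, and
$$2^{-r}\|h\|_2^2\le\langle f,\mathsf Th\rangle\le(\mathbf Ef)^{3/4}\|\mathsf Th\|_4\le2^r\tau^{1/4}\mathbf Ef.\qquad\square$$

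**Lemma A.2.** *For each $\epsilon\in(0,1)$ there are an integer $r$ and $\tau\in(0,1)$ with the following property. Let $1/\tau\le k\le\tau n$ and $j\le(1-\epsilon)k$. Suppose $U\subseteq\binom{[n]}j$ satisfies $\mathbf 1_U[T]\le\tau$ whenever $|T|\le\min(r,j)$. Then $u(y)=\Pr[R\in U\mid y]$ satisfies $\mathbf Eu^2\le\epsilon\mu(U)$.*

*Proof.* Let $\omega\in[n]^k$ be uniform. For $I\subseteq[k]$ of size $\lfloor(1-\epsilon/2)k\rfloor$, let $R_I$ be the set of the first $j$ distinct values in $\omega_I$, if that many exist. The expected number of repeated entries is at most $\tau k$. So, for small $\tau$, the set $R_I$ is defined with some probability $\pi\ge1/2$.

Let $f_I$ indicate that $R_I$ is defined and belongs to $U$. Then $\mathbf Ef_I\le\mu(U)$.

Fix at most $r$ coordinates of $\omega$, with value set $V$. Given $R_I\cap V=T$, the set $R_I$ is uniform among $j$-sets with that intersection. A uniform $j$-superset of $T$ avoids $V\setminus T$ with probability at least $1-r\tau\ge1/2$. So the conditional mean of $f_I$ is at most $2\tau$.

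Put $F=\mathbf E_If_I$, with $I$ uniform. Since $f_I^{=S}=0$ unless $S\subseteq I$, Cauchy-Schwarz gives
$$\|F^{=S}\|_2^2\le(1-\epsilon/2)^{|S|}\,\mathbf E_I\|f_I^{=S}\|_2^2.$$
By Lemma A.1,
$$\|F\|_2^2\le\left(4^r(2\tau)^{1/4}+(1-\epsilon/2)^r\right)\mu(U).$$

Finally, let $y$ be a uniform $k$-set containing all values of $\omega$. By symmetry, $y$ is uniform and $\mathbf E[F\mid y]=\pi u(y)$. Hence $\mathbf Eu^2\le4\|F\|_2^2$. Choose $r$ large, and then $\tau$ small. □

### A.2 Cores

Let $h:\binom{[n]}k\to[0,1]$ and $r\le k$. Fix thresholds $\tau_0,\dots,\tau_r\in(0,1]$ with $\tau_{i-1}\le2^{-i}\tau_i^2$. Call a set $T$ *heavy* if $|T|\le r$ and $h[T]>\tau_{|T|}$. A *core* is an inclusion-minimal heavy set. Cores play a role like that of kernels in spread approximation [KZ24].

**Lemma A.3.** *The expected number of cores of size $i$ contained in $y$ is at most $2^i\tau_i^{-2}\mathbf Eh$.*

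*Proof.* The case $i=0$ is immediate, so let $i\ge1$. For $|S|\le i$, let $Z_S$ count the cores $T$ of size $i$ with $S\subseteq T\subseteq y$. Put $N_S=\mathbf E[Z_S\mid S\subseteq y]$. We show that $N_S\le1$ by downward induction on $|S|$. This is clear for $|S|=i$.

Suppose $|S|<i$ and $N_S>0$. Then $S$ is a proper subset of a core, so $h[S]\le\tau_{i-1}$. On a slice,
$$\Pr[T'\subseteq y\mid T\subseteq y]\le\Pr[T'\subseteq y\mid T\cap T'\subseteq y].$$
Grouping pairs of cores by their intersection and using the induction hypothesis, we get
$$\mathbf E[Z_S^2\mid S\subseteq y]\le N_S(N_S+2^i-1).$$
On the other hand, $\mathbf E[Z_Sh\mid S\subseteq y]\ge\tau_iN_S$. Cauchy-Schwarz now gives
$$\tau_i^2N_S\le h[S](N_S+2^i-1).$$
If $N_S>1$, this forces $h[S]>2^{-i}\tau_i^2$, a contradiction. So $N_S\le1$, and the last display with $S=\emptyset$ proves the lemma. □

The next lemma is the source of the sharp constant. Its proof shows that a subset $R$ which makes a rare event likely must almost always contain every core present in $y$.

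**Lemma A.4.** *For each $t\ge1$ and $\epsilon\in(0,1)$ there is $\tau>0$ with the following property. Let $1/\tau\le k\le\tau n$ and $j\le(1-\epsilon)k$. Suppose $P\subseteq\binom{[n]}k$ satisfies $\mathbf 1_P[T]\le\tau$ whenever $|T|<t$. Then every $U\subseteq\binom{[n]}j$ satisfies*
$$\Pr[y\in P,\ R\in U]\le\big((j/k)^t+2\epsilon\big)\mu(P)+\epsilon\mu(U).$$

*Proof.* Take $r,\tau'$ from Lemma A.2 with parameter $\epsilon^3$, increasing $r$ so that $r\ge t$. Set
$$\tau_r=\epsilon\tau',\qquad\tau_{i-1}=\frac{\epsilon^2}{2r}2^{-i}\tau_i^2,\qquad\tau=\tau_0.$$
Use these thresholds for $h=\mathbf 1_P$. By hypothesis, all cores have size at least $t$.

Let $U^*=\{R:h[R]>\epsilon\}$, so that $\mu(U^*)\le\mu(P)/\epsilon$. The sets in $U\setminus U^*$ contribute at most $\epsilon\mu(U)$. We cover the event $\{y\in P,\ R\in U^*\}$ by three cases.

*Case 1: $R$ contains no core.* Let $U_0$ consist of these members of $U^*$. If $T$ is heavy, then $\mathbf 1_{U_0}[T]=0$. For any other $T$ with $|T|\le\min(r,j)$, Markov's inequality gives $\mathbf 1_{U_0}[T]\le h[T]/\epsilon\le\tau'$. By Lemma A.2 and Cauchy-Schwarz, this case has probability at most
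$$\sqrt{\mu(P)\cdot\epsilon^3\mu(U_0)}\le\epsilon\mu(P).$$

*Case 2: $y$ contains a core, and $R$ contains all the cores in $y$.* Given $y$, this has probability at most $(j/k)^t$. So this case contributes at most $(j/k)^t\mu(P)$.

*Case 3: some core $T\subseteq y$ is not contained in $R$.* Fix a core $T$ of size $i$, and condition on $T\subseteq y$ and $R\cap T=S\ne T$. Then $R$ is uniform among $j$-sets with that intersection. These form at least half of the $j$-supersets of $S$. So $R\in U^*$ has conditional probability at most $2h[S]/\epsilon\le2\tau_{i-1}/\epsilon$. By Lemma A.3, this case contributes at most
$$\sum_{i=1}^r\frac{2^i\mu(P)}{\tau_i^2}\cdot\frac{2\tau_{i-1}}\epsilon=\epsilon\mu(P).\qquad\square$$

### A.3 From expansion to shadows

Consider a sequence of families $A$ with $k\to\infty$, $k/n\to0$ and $\eta:=\Delta(A)=O(1/k)$. Let $z$ be a uniform $(k+1)$-set, $a$ a uniform element of $z$, and $y=z-a$. Here $\pm a$ denotes adding or deleting an element. Define
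$$g(y)=\mathbf 1[y\notin A],\qquad G(z)=\mathbf 1[z\notin\partial^uA],\qquad P=\{(y,a):y\notin A,\ y+a\in\partial^uA\}.$$
Then $\mathbf 1_P=g(y)-G(z)$ and $\Pr[P]=\eta$.

We need two estimates. Both use the fact that a sum of $\ell$ mean-zero samples, drawn without replacement, has second moment at most $\ell$ times that of one sample.

First, for any function $h$ on $(k+1)$-sets and any set $R$ of size $j\le k$,
$$\operatorname{Var}_{b\notin R}\big(h[R+b]\big)\le\frac{\operatorname{Var}(h(z)\mid R\subseteq z)}{k+1-j}.\tag{4}$$
Indeed, the left side is the conditional covariance of $h(z)$ with the average of $h[R+b]$ over $b\in z\setminus R$. Now apply Cauchy-Schwarz.

Second, let $R$ be a uniform $j$-subset of $y$. If $\xi(R,a)$ satisfies $\mathbf E[\xi\mid R]=0$, then
$$|\mathbf E[g(y)\xi(R,a)]|\le\frac{\sqrt k}{n-k}\|\xi\|_2.\tag{5}$$
This holds because $\mathbf E[\xi\mid R,y]=-\frac1{n-k}\sum_{b\in y\setminus R}\xi(R,b)$.

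**Proposition A.5.** *Fix $t\ge1$. Suppose there are $P'\subseteq P$ and $Y\subseteq\binom{[n]}k$ such that:*

*(i) $\mu(Y)=o(1)$;*

*(ii) $\Pr[(y,a)\in P\setminus P',\ y\notin Y]=o(1/k)$;*

*(iii) $\Pr[P'\mid a,\ T\subseteq y]=o(1)$, uniformly over $|T|<t$ and $a\notin T$.*

*Then $k\eta\ge(t+1)\Psi(\mu(A))-o(1)$.*

*Proof.* We expose the elements of $z$ in random order, as in entropy proofs of Kruskal-Katona [CY24]. Fix $\gamma,\epsilon\in(0,1)$. Let $M_j$ be the conditional expectation of $\gamma+G$ given the first $j$ elements. With $\mathbf{Ent}[h]=\mathbf E[h\ln h]-\mathbf Eh\ln\mathbf Eh$, we have
$$\mathbf{Ent}[\gamma+G]=\sum_{j=0}^kb_j,\qquad b_j=\mathbf E\left[M_{j+1}\ln\frac{M_{j+1}}{M_j}-M_{j+1}+M_j\right].$$

To estimate $b_j$, let $R$ be the set of the first $j$ elements, $a$ the next element, and $y=z-a$. Put $d=M_{j+1}-M_j$. Define
$$\psi(s)=1+\frac{s\ln s}{1-s},\qquad\psi(1)=0,\qquad\varphi(R,a)=\psi(M_{j+1}/M_j).$$
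Then $b_j=-\mathbf E[d\varphi]$ and $\varphi\le1$. Since $0\le s\ln s-s+1\le(s-1)^2$, we also have $|\varphi|\le|d|/\gamma$.

*A bound for every $j$.* By (5) and $|d|\le1$,
$$\|d\|_2^2=\mathbf E[Gd]=\mathbf E[gd]-\mathbf E[\mathbf 1_Pd]\le\frac{\sqrt k}{n-k}\|d\|_2+\eta.$$
So $\|d\|_2^2=O(1/k)$ and $b_j=O(1/(\gamma k))$, with constants independent of $\gamma$ and $\epsilon$.

*A sharper bound for $j\le(1-\epsilon)k$.* In this part, implied constants may depend on $\gamma$ and $\epsilon$, but not on $j$. By (4), $\mathbf E[\varphi^2\mid R]=O(1/k)$ for every $R$. Put $\bar\varphi=\mathbf E[\varphi\mid R]$, so that $|\bar\varphi|=O(k^{-1/2})$. Using (5),
$$b_j=-\mathbf E[G(\varphi-\bar\varphi)]=\mathbf E[\mathbf 1_P\varphi]-\mathbf E[\mathbf 1_P\bar\varphi]-\mathbf E[g(\varphi-\bar\varphi)]=\mathbf E[\mathbf 1_P\varphi]+o(1/k).$$

We also have $\mathbf E[\varphi^2\mid R,y]\le\frac n{n-k}\mathbf E[\varphi^2\mid R]$. So (i) and Cauchy-Schwarz give
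$$\mathbf E[\mathbf 1_P\mathbf 1_Y(y)|\varphi|]\le\sqrt{\eta\,\mu(Y)\,O(1/k)}=o(1/k).$$
Together with (ii) and $\varphi\le1$, this yields
$$b_j\le\Pr[P',\ \varphi>\epsilon]+\epsilon\eta+o(1/k).$$

For each $a$, apply Lemma A.4 on the ground set $[n]-a$ to the families
$$P'_a=\{y:(y,a)\in P'\},\qquad U_a=\{R:\varphi(R,a)>\epsilon\}.$$
By (iii), the error parameter of that lemma can eventually be taken arbitrarily small. Moreover $\mathbf E_a\mu(U_a)=\Pr[\varphi>\epsilon]=O(1/k)$. Averaging over $a$, we obtain
$$b_j\le\big((j/k)^t+\epsilon\big)\eta+o(1/k).$$

*Summation.* Use the sharper bound for $j\le(1-\epsilon)k$ and the first bound for the remaining $j$. Since $\sum_{j<k}(j/k)^t\le k/(t+1)$,
$$\mathbf{Ent}[\gamma+G]\le\frac{k\eta}{t+1}+O(\epsilon/\gamma)+o(1).$$
Let $\epsilon\to0$ and then $\gamma\to0$. The left side tends, uniformly over boolean $G$, to $\mathbf{Ent}[G]=\Psi(\mu(A)+\eta)$. This is $\Psi(\mu(A))+o(1)$. □

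### A.4 Proof of Theorem 1.3

If either part fails, there is a sequence of counterexamples with $\delta\to0$. Along it, $k\to\infty$, $k/n\to0$ and $\eta=O(1/k)$. We reach a contradiction by verifying the hypotheses of Proposition A.5.

Both parts use the function
$$H(z)=\Pr[P\mid z]=\frac1{k+1}\sum_{b\in z}g(z-b)-G(z).$$
It takes values in $[0,1]$ and has mean $\eta$.

*Part (a).* The counterexamples satisfy $g[T]\ge\mathbf Eg-o(1)$ for all $|T|\le t$. For $|T|<t$ and $a\notin T$, we have
$$\Pr[P\mid a,\ T\subseteq y]=g[T]-G[T+a]+O(k/n),$$
$$H[T+a]=g[T+a]-G[T+a]+O(t/k).$$
Consequently, uniformly in $T$ and $a$,
$$0\le\Pr[P\mid a,\ T\subseteq y]=H[T+a]+g[T]-g[T+a]+o(1).\tag{6}$$

Define heavy sets and cores for $H$, with $r=t$, $\tau_t=1/\ln k$ and $\tau_{i-1}=2^{-i}\tau_i^2$. By Lemma A.3, the expected number of cores in $z$ is $O(\eta/\tau_0^2)=o(1)$.

Let $Y$ consist of the $k$-sets containing a core. Let $P'$ consist of the pairs $(y,a)\in P$ for which $y+a$ contains no core. Then (i) holds.

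If $(y,a)\in P\setminus P'$ and $y\notin Y$, then $a$ belongs to a core contained in $z$. This has probability at most $\frac t{k+1}\cdot o(1)$, which proves (ii).

For (iii), the probability is zero if $T+a$ contains a core. Otherwise $H[S]=o(1)$ for every $S\subseteq T+a$. Adding the elements of $T$ one at a time, the inequality in (6) gives $g[T]\le\mathbf Eg+o(1)$. Since $g[T+a]\ge\mathbf Eg-o(1)$, the equality in (6) gives (iii).

*Part (b).* The counterexamples satisfy $\max(1/k,\max_i\mathrm{corr}_i[A])=o((k/n)^{t-1})$. We can therefore choose $\theta$ with
$$\theta=o((k/n)^{t-1}),\qquad k\theta\to\infty,\qquad\theta\ge2\max_i\mathrm{corr}_i[A].$$
Put $p(a)=\Pr[P\mid a]=\mathbf E[g(y)\mid a\notin y]-G[\{a\}]$. The definition of $H$ gives
$$p(a)=H[\{a\}]+\frac k{k+1}\mathrm{corr}_a[A].$$

Take $Y=\emptyset$, and let $P'$ consist of the pairs in $P$ with $p(a)\le\theta$. Whenever $p(a)>\theta$, we have $H[\{a\}]\ge p(a)/2$. By (4) with $R=\emptyset$,
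$$\Pr[P\setminus P']\le\frac4\theta\,\mathbf E_aH[\{a\}]^2\le\frac4\theta\left(\eta^2+\frac\eta{k+1}\right)=o(1/k).$$
This proves (ii). Finally, for $|T|<t$,
$$\Pr[P'\mid a,\ T\subseteq y]\le\frac\theta{\Pr[T\subseteq y\mid a]}=O\big(\theta(n/k)^{t-1}\big)=o(1),$$
which proves (iii). □

## B Extremal families

We prove Theorem 1.4. The lower bound in (a) is Theorem 1.3(a). The lower bound in (b) is Theorem 1.3(b) with $t=\lceil\frac1{1-\alpha}\rceil-1$, for which $(n/k)^t=o(n)$. It remains to construct matching families.

### B.1 Designs of fixed strength

Use the random DNF of Section 2.3 with $w=t+1$ and $\epsilon=\min(\beta,1-\beta)$. At this width (1) loses too much, so we bound the discrepancy directly.

We use the tail bound of [GLSS15]. Suppose a collection of boolean functions of independent variables all have mean $\beta$,  and each variable is read by at most a $\rho$ fraction of them. Then their average deviates from $\beta$ by more than $u$ with probability at most $2e^{-2u^2/\rho}$.

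For a $t$-set $T$, put $d_T=f[T]-\beta$. Every $w$-set has an element outside $T$, so it lies in at most a $k/n$ fraction of the $k$-sets containing $T$. Taking $u=n^{-1/3}$ and a union bound over $T$, we get
$$\mathbf E\max_T|d_T|\le n^{-1/3}+2n^te^{-2n^{1/3}/k}\le2n^{-1/3}$$
for large $k$.

Let $\bar\gamma_T$ be the decoder of Lemma 2.1 averaged over all choices of $V$. By symmetry, $\sum_T|\bar\gamma_T(x)|$ does not depend on $x$, so it is at most $2^tD/N$. The function
$$e=\binom{n-t}{k-t}\sum_Td_T\bar\gamma_T$$
has the same degree vector as $f-\beta$. Since $\binom{n-t}{k-t}D/N=\binom kt$,
$$\mathbf E\operatorname{disc}(f)\le2^t\binom kt\,\mathbf E\max_T|d_T|\le4k^tn^{-1/3}\le4k^{-6}.$$
Proposition 2.3 now gives a $t$-design of density $\beta+o(1)$ and gain at most $(t+1+o(1))\Psi(\beta)/k$. □

### B.2 Regular families

Put $w=\lceil\frac1{1-\alpha}\rceil$ and $p=k/n$, so that $np^w=o(1)$. Keep $q$ as in Section 2.3. Identify $[n]$ with $\mathbb Z_n$, and select each translation orbit of $w$-sets independently with probability $q$. Let $A$ consist of the $k$-sets containing a member of a selected orbit. This family is translation invariant, and hence regular.

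Let $J(x)\le\binom kw$ count the orbits having a member inside $x$. A $w$-set $W$ meets at most $w^2$ of its translates. Given $W\subseteq x$, the probability that $x$ contains a different translate is therefore at most $np^w+w^2p=o(1)$. Thus $\mathbf E_xJ(x)=(1-o(1))\binom kw$, and
$$1-\mathbf E\mu(A)=\mathbf E_x(1-q)^{J(x)}=1-\beta+o(1).$$

Changing whether an orbit $O$ is selected changes $\mu(A)$ by at most $|O|\binom kw/\binom nw\le np^w$. By the Efron-Stein inequality,
$$\operatorname{Var}\mu(A)\le q\binom kw\,np^w=o(1).$$
So $\mu(A)=\beta+o(1)$ with probability $1-o(1)$.

Suppose $x\notin A$ and $x+a\in\partial^uA$. Then none of the $J(x)$ orbits is selected, while one of at most $\binom k{w-1}$ other orbits is. Therefore
$$\mathbf E\,\Delta(A)\le q\binom k{w-1}\mathbf E_x(1-q)^{J(x)}\le(w+o(1))\frac{\Psi(\beta)}k.$$
Gains are nonnegative, so the same asymptotic bound holds conditional on $\mu(A)=\beta+o(1)$. Some outcome therefore has both the required density and the required gain. □
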